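# From kJoin to Telescoping Sketches: Tight Memory–Query Trade-offs for Flow Spread Estimation with Black-Box Plug-ins

Claude

*Autonomous unpublished manuscript*

***Abstract*—The spread of a flow in a data stream is its number of distinct elements. Suppose that each flow holding a $\phi$ fraction of all distinct items must be estimated within relative error $\epsilon$ with probability 2/3, using ideal hash functions. CountMin-style sketches consult a few cardinality estimators, called plug-ins, per query and use about $\phi^{-1}\epsilon^{-3}$ registers. Virtual sketches use about $\phi^{-1}\epsilon^{-2}$ registers but read $\epsilon^{-2}$ of them per query. We determine the whole trade-off for sketches that use independently hashed plug-ins as black boxes. On sufficiently large streams, the optimal memory for $q$ plug-ins per query is $\Theta(\phi^{-1}\epsilon^{-2-1/(2^q-1)})$ registers, with constants independent of $q$. The upper bound needs only $q$ scalar estimates. The lower bound holds even if the plug-ins are chosen adaptively and read in full. In contrast, the position-aware kJoin and super kJoin sketches with HyperLogLog registers need $\Omega(\phi^{-1}\epsilon^{-3})$ registers for any fixed number of rows and segments. Finally, outside the black-box model, we give an exactly mergeable sketch that accesses $O(1)$ words per item and per query and takes $O(\phi^{-1}(\epsilon^{-2}\log\log N+\epsilon^{-1}\log N))$ bits on streams with at most $N$ distinct items.**

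## I. Introduction

Network monitors and web services often need one distinct count per key, such as the number of sources contacting each server or the number of users reading each post. The input is a stream of items $\langle f,e\rangle$, where $f$ names a flow and $e$ is an element. The *spread* $c_f$ is the number of distinct elements of flow $f$, and we write $c_*=\sum_f c_f$. There are too many flows to give each its own estimator, so memory must be shared. The usual goal is relative error $\epsilon$ for flows with $c_f\ge\phi c_*$.

**Challenge:** An *online* query is answered while the stream is being recorded, so it should read little memory. One approach hashes each flow to a few shared estimators, called *plug-ins*, and returns the smallest of their estimates [3], [4]. The kJoin report [1] argues that this min operation wastes information, and joins the plug-ins position by position instead. Its super kJoin (skJoin) sketches also cut each plug-in into $y$ segments, trading query throughput for accuracy. The error bound of [1, Theorem 1] nevertheless calls for about $\phi^{-1}\epsilon^{-3}$ registers, as the min operation does. Virtual sketches [6], [7] save a factor of $1/\epsilon$, but their queries are slow. Two questions remain. How much memory must a fast query cost, and when is position information needed?

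**Contributions:** We answer the first question up to constant factors for *black-box* sketches, which use their plug-ins only as independent estimators of set sizes. We then show that position information overcomes this limit.

First, we introduce *telescoping sketches*, which subtract $q-1$ estimates from one other estimate. They use $O(\phi^{-1}\epsilon^{-2-1/(2^q-1)})$ registers (Theorem 1). For $q=1,2,3,4$, the exponent of $1/\epsilon$ is $3$, $7/3$, $15/7$, $31/15$.

Second, we prove a matching lower bound for black-box sketches on sufficiently large streams (Theorem 2). In this model, $\log_2\log_2(1/\epsilon)\pm O(1)$ readings are therefore necessary and sufficient to reach $O(\phi^{-1}\epsilon^{-2})$ registers. We also show that kJoin(HLL) and skJoin(HLL), with a fixed number of rows and segments, cannot improve on the exponent 3 (Proposition 1). Two scalar readings already beat them polynomially in the worst case.

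Third, we align the register positions of related plug-ins and store them jointly. The resulting sketch is exactly mergeable, accesses $O(1)$ words per operation, and attains the exponent 2 up to logarithmic factors (Theorem 3).

All results assume ideal hashing and constant success probability per query. They are asymptotic: the constants are not optimized, and we report no experiments.

| Sketch | Memory | Read per query |
|---|---|---|
| cSketch, bSketch [3], [4] | $O(\phi^{-1}\epsilon^{-3})$ registers | $O(1)$ plug-ins |
| skJoin(HLL) [1], fixed $k,y$ (Proposition 1) | $\Omega(\phi^{-1}\epsilon^{-3})$ registers | $O(1)$ logical maps |
| vHLL [7], by its approximate variance formula | $O(\phi^{-1}\epsilon^{-2})$ registers | $\Theta(\epsilon^{-2})$ registers |
| Best black-box sketch (Theorems 1, 2) | $\Theta(\phi^{-1}\epsilon^{-2-1/(2^q-1)})$ registers | $q$ plug-ins |
| Compact telescoping sketch (Theorem 3) | $O(\phi^{-1}(\epsilon^{-2}\log\log N+\epsilon^{-1}\log N))$ bits | $O(1)$ words |

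TABLE I: Memory and query cost for relative error $\epsilon$ on flows with $c_f\ge\phi c_*$.

## II. Background

### A. Problem Statement

Throughout, $0<\epsilon\le1/100$ and $0<\phi\le1/2$. Hash functions are fully random and are not charged to memory. The universes of flows and elements are unrestricted. A sketch is *$(\epsilon,\phi)$-accurate* if, for every stream and every flow $f$ with $c_f\ge\phi c_*$,

$$\Pr(|\hat c_f-c_f|\le\epsilon c_f)\ge 2/3 .$$

### B. Plug-ins

A *plug-in* estimates the number $n$ of distinct items sent to it. It has a countable state space and ignores duplicates. Each update is a function of the current state and of an ideal hash of the item. We use two properties of a plug-in of *size* $l$, where $l$ is a positive integer.

- **(A)** For a constant $\beta\ge1$, the estimate satisfies $\Pr(|\hat n-n|>\eta n)\le\beta/(\eta^2l)$ for all $n$ and all $0<\eta\le1/2$.
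- **(B)** The $n$th distinct item changes the state with probability at most $l/n$.

The black-box upper bound uses only (A), and the lower bound uses only (B). An HLL-map [5] with $l$ registers has both properties (Lemma 2), so we refer to size as a number of registers. A bitmap or FM-map with $l$ bits in total also has property (B): at most $l$ of $n$ items are alone on their bit, and the items are exchangeable.

### C. Black-Box Sketches

A *black-box sketch* consists of plug-ins of sizes $l_1,l_2,\ldots$, each with its own independent hash function. It has memory $M$ if $\sum_jl_j\le M$ always holds. A random seed fixes the plug-in types and sizes, together with the following two rules.

• *Recording.* Each flow $f$ has an arbitrary distribution over sets of plug-ins. An ideal hash of the item (or of its element) draws a set from this distribution, and the item is sent to every plug-in in the set. Let $w_{jf}$ be the probability that an item of $f$ is sent to plug-in $j$. The sketch has *resolution* $Y\ge 1$ if every nonzero $w_{jf}$ is at least $1/Y$. Sampling inside a plug-in is not restricted.

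• *Query.* Given $f$ and the seed, the query reads the entire states of at most $q$ plug-ins, chosen adaptively, and performs any computation. It has no access to the hash functions applied to items.

With independently hashed plug-ins, cSketch and bSketch fit this model with $Y=1$. Splitting every flow into $y$ equal parts gives $Y=y$. A virtual sketch fits by treating each register as a plug-in of size one. The kJoin sketches do not fit, because they rely on different plug-ins sharing positions.

### D. Virtual Sketches, Online Sketches, and Other Related Work

CSE [6], vHLL [7] and Count-HLL [8] scatter each flow over many shared bits or registers and correct for the noise. The rSkt2 sketch [9] cancels noise by subtracting one logical estimator from another. Xiao et al. [10] obtain constant query time by caching register sums, and RGS-Sketch [11] is another mergeable online design. We know of no worst-case guarantee below $\phi^{-1}\epsilon^{-3}$ registers for these last three.

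FreeBS and FreeRS [12] have constant-time operations, but their per-flow counters depend on the order of arrival and cannot be merged exactly. Distinct sampling [13], [14] is mergeable and needs about $\phi^{-1}\epsilon^{-2}$ samples, but stores a flow identifier with each. Theorem 3 spends $O(\log\log N)$ bits in place of each such sample. The lower bounds in [15]–[17] concern a single count and do not involve query cost.

We borrow several ideas. Noise subtraction comes from [6], [7], [9], and hierarchies of groups from CountMin [2]. Paying for each estimate according to its precision is the viewpoint of precision sampling [19]. Doubly exponential schedules go back at least to Valiant [20], and our search for an unused range of sizes resembles lower bounds for batched bandits [21]. Property (B) is close to the parameter $k_{\max}$ of [18], and Lemma 3 is in the spirit of the Fisher information analysis of [16].

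## III. Telescoping Sketches

### A. Motivation

Consider a flow of spread $\tau=\phi c_*$. To keep its noise below $\epsilon\tau$, CountMin divides the flows into about $1/(\epsilon\phi)$ groups. Any group may contain a large flow, so every group gets $\epsilon^{-2}$ registers.

Suppose that we instead give these expensive plug-ins to only $r/\phi$ coarse groups, which have noise about $\tau/r$. We divide the coarse groups into $1/(\epsilon\phi)$ fine groups. Each fine group gets a plug-in that records *the rest of its coarse group*. This plug-in never sees the flows that query it. It measures only their noise, for which relative error $\epsilon r$ suffices.

The query subtracts the second estimate from the first. The memory is of order $\phi^{-1}(r\epsilon^{-2}+\epsilon^{-3}r^{-2})$, which is $O(\phi^{-1}\epsilon^{-7/3})$ for $r=\epsilon^{-1/3}$. We now iterate this idea.

### B. Replacing Min with a Telescoping Difference

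Choose integers $r_1<\dots<r_d$, each dividing the next, with

$$r_1\ge64,\qquad r_i<64/\epsilon\ \ (i<d),\qquad r_d\ge64/\epsilon. \tag{1}$$

Level $i$ has $m_i=\lceil1/\phi\rceil r_i$ groups, and each group of level $i-1$ has $r_i/r_{i-1}$ children. Every flow is hashed to a uniformly random group of level $d$. Let $P_i(f)$ be the group of level $i$ that contains $f$. Each group of level $i$ has one plug-in of size

$$l_i=\lceil 2^{i+3}\beta/\eta_i^2\rceil,\qquad \eta_1=\epsilon/8,\qquad \eta_i=\epsilon r_{i-1}/4^{i+2}\ \ (i\ge2). \tag{2}$$

By (1), every $\eta_i$ is below $1/4$.

• *Recording.* A level-1 plug-in records the items of the flows in its group. For $i\ge2$, a level-$i$ plug-in records the items of the flows that lie in the parent group but outside its own group. Plug-ins hash the pair $\langle f,e\rangle$, so the spreads of different flows add.

• *Query.* Let $\hat n_i$ be the estimate from the plug-in of $P_i(f)$. Return

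$$\hat c_f=\hat n_1-\hat n_2-\dots-\hat n_d. \tag{3}$$

As described, an item may be sent to polynomially many plug-ins in $1/\epsilon$. Section V removes this cost for HLL-maps.

### C. Error Bound

**Theorem 1:** For every $q\ge1$, and any type of plug-in with property (A), there is an $(\epsilon,\phi)$-accurate black-box sketch of resolution 1 that reads at most $q$ scalar estimates per query and has memory $O(\phi^{-1}\epsilon^{-2-1/(2^q-1)})$. The hidden constant depends only on $\beta$.

We first bound the error for all parameters that satisfy (1).

**Lemma 1:** For every stream and every flow $f$, the estimate (3) satisfies $|\hat c_f-c_f|\le\epsilon\max\{c_f,\phi c_*\}$ with probability at least $0.73$. This remains true if plug-ins share hash functions, provided these are independent of the hash that assigns flows to groups.

*Proof:* Let $\tau=\max\{c_f,\phi c_*\}$, and let $\nu_i$ be the total spread of the flows other than $f$ in $P_i(f)$. The true counts of the plug-ins in (3) are $n_1=c_f+\nu_1$ and $n_i=\nu_{i-1}-\nu_i$ for $i\ge2$. Hence

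$$n_1-n_2-\dots-n_d=c_f+\nu_d .$$

We have $E(\nu_i)\le c_*/m_i\le\tau/r_i$. By Markov's inequality, the three statements

$$\nu_1\le\tau,\qquad \nu_d\le\epsilon\tau/4,\qquad \nu_{i-1}\le2^{i+3}\tau/r_{i-1}\ \text{ for all }2\le i\le d$$

fail with probabilities at most $1/64$, $1/16$ and $1/16$. Conditionally on the groups, (A) and (2) give $|\hat n_i-n_i|\le\eta_in_i$ for all $i$, except with probability $\sum_i2^{-i-3}\le1/8$. The total failure probability is at most $17/64<0.27$. Otherwise,

$$|\hat c_f-c_f|\le\nu_d+\sum_i\eta_in_i\le\frac{\epsilon\tau}4+\frac{\epsilon\tau}4+\sum_{i\ge2}\frac{\epsilon\tau}{2^{i+1}}\le\epsilon\tau.\qquad\blacksquare$$

*Proof of Theorem 1:* Let $B=\lceil\epsilon^{-1/(2^q-1)}\rceil$ and $r_i=64^iB^{2^i-1}$. Let $d$ be the first index with $r_d\ge64/\epsilon$. Then $d\le q$ and (1) holds, so Lemma 1 gives the accuracy.

Level 1 costs $m_1l_1=O(B\phi^{-1}\epsilon^{-2})$. For $i\ge2$ we have $r_i/r_{i-1}^2=64^{2-i}B$, so

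$$m_il_i=O\Big(\frac{32^i\,r_i}{\phi\,\epsilon^2\,r_{i-1}^2}\Big)=O(2^{-i}B\phi^{-1}\epsilon^{-2}).$$

Summing over the levels proves the theorem. ∎

It remains to verify the plug-in properties. An HLL-map hashes each item to a uniform register and to a value $G\ge1$ with $\Pr(G>s)=2^{-s}$. Register $R_h$ keeps the largest value it has received, and is 0 if it has received none. The next lemma is a non-asymptotic version of the usual two-range analysis [5].

**Lemma 2:** An HLL-map with $l$ registers has property (B). It has property (A), with an absolute constant $\beta$, for an estimate that depends only on

$$U=|\{h:R_h>0\}|\qquad\text{and}\qquad V=\sum_h2^{-R_h}.$$

*Proof:* The $n$th item changes the state only if it is the strict maximum of its register. At most $l$ of the $n$ items are strict maxima, so (B) follows by symmetry.

For (A), we may assume $l\ge4$ by enlarging $\beta$. Since $\Pr(R_h\le s)=(1-2^{-s}/l)^n$, we have $E(U)=u(n)$ and $E(V)=v(n)$ for the strictly monotone functions

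$$u(x)=l-l(1-1/l)^x,\qquad v(x)=l\sum_{s\ge0}2^{-s-1}(1-2^{-s}/l)^x .$$

Return $u^{-1}(U)$ if it is at most $l$, and $v^{-1}(V)$ otherwise. Here $u^{-1}(l)=\infty$.

Suppose $n\le2l$. Rehashing one item changes $U$ by at most one, and does so with probability at most $2n/l$. The Efron–Stein inequality gives $\mathrm{Var}(U)\le n^2/l$. Also $u'\ge1/64$ on $[0,3l]$. By Chebyshev's inequality, $u^{-1}(U)$ satisfies the bound in (A).

Suppose $n\ge l/2$. Fix an item, and let $R'$ be the value of its register without it. Given $R'$, removing the item changes $V$ with probability $2^{-R'}$ and by at most $2^{-R'}$. The Efron–Stein inequality gives

$$\mathrm{Var}(V)\le nE(8^{-R'})\le n\sum_{s\ge0}8^{-s}\exp\big(-(n-1)2^{-s}/l\big)=O(l^3/n^2).$$

The term of $v$ with $2n/l\le2^s<4n/l$ shows that $-v'\ge l^2/(128n^2)$ on $[0,3n/2]$. By Chebyshev's inequality, $v^{-1}(V)$ satisfies the bound in (A).

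For $l/2\le n\le2l$, both estimates are thus valid. For $n<l/2$, the first is returned whenever it is accurate. For $n>2l$, apply the first case to the first $2l$ items with $\eta=1/3$. Since $U$ never decreases, the second estimate is returned with probability $1-O(1/l)$. ∎

## IV. Lower Bounds

### A. Motivation

A sketch can afford only a few large plug-ins. For most flows $f$, we can raise $c_f$ and slightly adjust the other spreads so that the expected load of every large plug-in is unchanged. Much smaller plug-ins are too imprecise to notice the adjustment. The query must therefore read a plug-in of intermediate size. When memory is short, this argument applies to $q+1$ disjoint ranges of sizes, and the query misses one of them.

### B. Lower Bound for Black-Box Sketches

**Theorem 2:** Consider a black-box sketch of resolution $Y$ and memory $M$ whose plug-ins have property (B) and whose queries read at most $q\ge1$ plug-ins. If it is $(\epsilon,\phi)$-accurate on all streams with $c_*\le10^7\,Y\epsilon^{-7}\phi^{-3}$, then

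$$M=\Omega\big(\phi^{-1}\epsilon^{-2-1/(2^q-1)}\big),$$

with an absolute hidden constant.

We need two lemmas. The first limits what a plug-in reveals about its load.

**Lemma 3:** Let $Q_\lambda$ be the law of the state of a size-$l$ plug-in with property (B) after a Poisson($\lambda$) number of distinct items. For $|\theta|\le1/4$,

$$\mathrm{KL}(Q_\lambda\,\|\,Q_{(1+\theta)\lambda})\le3l\theta^2 .$$

*Proof:* Generate $Q_\lambda$ by sending new items at rate $\lambda$ during the time interval $[0,1]$. Generate $Q_{(1+\theta)\lambda}$ by using rate $\lambda$ on $[0,1/2]$ and rate $(1+2\theta)\lambda$ on $[1/2,1]$. In both cases the state is a Markov jump process, and the jump rates differ only by the factor $1+2\theta$ in the second half.

Let $J$ be the number of state changes in the second half. Let $S$ be the integral over that half of the total jump rate of the first process. The likelihood ratio of a trajectory is $(1+2\theta)^J\exp(-2\theta S)$, and $E(S)=E(J)$ under the first process. The divergence between the trajectories is therefore

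$$(2\theta-\ln(1+2\theta))\,E(J)\le4\theta^2E(J).$$

Let $X_s$ be the Poisson($\lambda s$) number of items up to time $s$. By (B),

$$E(J)\le\int_{1/2}^1\lambda\,E\Big(\frac l{X_s+1}\Big)ds\le\int_{1/2}^1\frac ls\,ds=l\ln2 .$$

Keeping only the final state cannot increase the divergence. ∎

The second lemma provides the adjustment of the other flows.

**Lemma 4:** Fix $K$ vectors in $\mathbb R^F$ and $0<\alpha\le1$. For all but at most $2K/\alpha$ coordinates $f$, there is a vector $\Delta$ orthogonal to all $K$ vectors such that

$$\Delta_f=1,\qquad |\Delta_g|\le\alpha\ \ (g\ne f),\qquad \sum_{g\ne f}\Delta_g^2\le\alpha .$$

*Proof:* Form a set $T$ by including each coordinate independently with probability $\alpha$. Let $\Pi$ be the orthogonal projection onto the space of vectors that are supported on $T$ and orthogonal to the $K$ given vectors. Its trace is at least $|T|-K$.

Let $x^f$ be the expectation of column $f$ of $\Pi$, conditioned on $f\in T$. This vector is orthogonal to the given ones, and

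$$\sum_f\alpha(1-x^f_f)=E(|T|-\operatorname{tr}\Pi)\le K .$$

The terms are nonnegative, so $x^f_f\ge1/2$ for all but at most $2K/\alpha$ coordinates.

Since $\Pi$ is a projection, $\sum_{g\ne f}\Pi_{gf}^2=\Pi_{ff}-\Pi_{ff}^2\le1/4$. For $g\ne f$, the entry $\Pi_{gf}$ vanishes unless $g\in T$, which has conditional probability $\alpha$. Hence $|x^f_g|\le\alpha/2$, and the Cauchy–Schwarz inequality gives

$$\sum_{g\ne f}(x_g^f)^2\le\alpha\sum_{g\ne f}E(\Pi_{gf}^2\mid f\in T)\le\alpha/4 .$$

Take $\Delta=x^f/x^f_f$. ∎

*Proof of Theorem 2:* We may assume $M\le\phi^{-1}\epsilon^{-3}$. Set

$$t=\Big\lfloor\frac1{4\epsilon}\Big\rfloor,\qquad F=\Big\lfloor\frac t{4\phi}\Big\rfloor,\qquad \Lambda=\lceil10^7Y\epsilon^{-6}\phi^{-2}\rceil,\qquad\rho=\frac M{Ft}. \tag{4}$$

Since $Ft=\Theta(\phi^{-1}\epsilon^{-2})$, it suffices to prove $\rho=\Omega(t^{1/(2^q-1)})$.

*Step 1: The hard streams.* Choose $f$ uniformly from $F$ flows. For $g\ne f$, draw $a_g$ independently from the density $p(x)=2\sin^2(\pi x)$ on $[1,2]$. Under hypothesis $h\in\{0,1\}$, put $a_f=t+h$. Each flow $g$ receives $\lfloor\Lambda a_g\rfloor$ elements, and all elements in the stream are different.

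These streams meet the size bound of the theorem, and $c_f/c_*\ge t/(t+2F)\ge\phi$. Let $\mathcal E$ be the event $\hat c_f\le(1+\epsilon)t\Lambda$. Because $(1+\epsilon)t<(1-\epsilon)(t+1)$, this event has probability at least $2/3$ under hypothesis 0 and at most $1/3$ under hypothesis 1.

Fix a seed for which the difference is at least $1/3$. Write $w_j=(w_{j1},\ldots,w_{jF})$ and $W_j=\sum_gw_{jg}$. Discard the plug-ins with $W_j=0$, since their states are constant.

*Step 2: Independent Poisson loads.* For a positive vector $a$, the *ideal experiment* gives plug-in $j$ an independent Poisson number $n'_j$ of items, with mean $\lambda_j=\Lambda\,w_j\cdot a$. We compare it with the real experiment for a fixed vector $a$ from Step 1.

The real count $n_j$ is a sum of independent indicators. Its mean lies in $[\lambda_j-W_j,\lambda_j]$, and $W_j^2\le F\lambda_j/\Lambda\le\lambda_j$. Hence

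$$E|n_j-\lambda_j|\le2\sqrt{\lambda_j},\qquad E|n_j'-\lambda_j|\le\sqrt{\lambda_j}.$$

Feed plug-in $j$ the same sequence of hash values in both experiments. By (B) and Markov's inequality, its two final states differ with probability at most

$$\Pr\big(\min\{n_j,n'_j\}<\lambda_j/2\big)+\frac{2l_j}{\lambda_j}E|n_j-n_j'|\le\frac{12\,l_j}{\sqrt{\lambda_j}} .$$

As $\lambda_j\ge\Lambda/Y$, these probabilities sum to at most $12M\sqrt{Y/\Lambda}<0.004$.

Let $\mathbb P^f_h$ be the law of the query's transcript (its readings and output) in the ideal experiment, given $f$ and $h$. We have shown that

$$\frac1F\sum_f\big(\mathbb P_0^f(\mathcal E)-\mathbb P_1^f(\mathcal E)\big)>0.32. \tag{5}$$

*Step 3: The effect of a shift.* Fix $f$ and a vector $\Delta$ with $\Delta_f=1$ and $|\Delta_g|\le1/4$ for $g\ne f$. Let $a^\circ$ equal $t$ at $f$ and 1 elsewhere, and put

$$\theta_j=\frac{|w_j\cdot\Delta|}{w_j\cdot a^\circ}\le\frac14 .$$

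Let $\mathcal G$ be a set of transcripts, each satisfying $\sum_{j\text{ read}}l_j\theta_j^2\le b$. We claim that

$$\mathbb P_0^f(\mathcal G)-\mathbb P_1^f(\mathcal G)\le\sqrt{3b/2}+\pi\Big(\sum_{g\ne f}\Delta_g^2\Big)^{1/2}. \tag{6}$$

Fix $a$ under hypothesis 0, and compare the ideal experiments at $a$ and $a+\Delta$. Since $a\ge a^\circ$, the relative change of $\lambda_j$ is at most $\theta_j$. Stop the query just before any reading that would raise $\sum l_j\theta_j^2$ above $b$. This does not affect $\mathcal G$. By independence, the chain rule and Lemma 3, the stopped transcripts have divergence at most $3b$. Pinsker's inequality gives the first term of (6).

It remains to compare the law of $a+\Delta$ with the law of $a$ under hypothesis 1. Both have coordinate $f$ equal to $t+1$. The function $\sqrt p$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi$. Translating it by $\Delta_g$ therefore moves it by at most $\pi|\Delta_g|$ in $L^2$. The squared $L^2$ distance between root densities is subadditive over products, and the distance itself bounds total variation. This gives the second term.

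*Step 4: A first bound on $\rho$.* Let $\Delta$ be the unit vector at $f$. Then $\theta_j\le1/t$ and $\theta_j\le w_{jf}/W_j$. So (6) applies to $\mathcal G=\mathcal E$ with $b=\sum_jl_jw_{jf}/(tW_j)$. The average of this quantity over $f$ is at most $\rho$. By (5) and concavity, $\sqrt{3\rho/2}>0.32$, so $\rho>1/15$.

*Step 5: Ranges of sizes.* Put $\gamma=1/40$ and $A=32\rho/\gamma^3$, so that $A\ge32$. For $i\ge0$ define

$$\alpha_i=\frac{A^{2^i-1}}{8^i\,t},\qquad\kappa_i=\frac{\gamma^2}{4^i\alpha_i^2},$$

and let $\kappa_{-1}=\infty$. Then $\alpha_0=1/t$, $\alpha_{i+1}\ge4\alpha_i$ and $\kappa_{i+1}\le\kappa_i/2$. For $i\ge1$ we have $\alpha_i=8^{i-2}At\alpha_{i-1}^2$, which gives

$$\frac{2M}{\kappa_{i-1}\alpha_i}=2^{-i}\gamma F. \tag{7}$$

Suppose, for a contradiction, that $\alpha_q\le\gamma^2$.

For each $1\le i\le q$, apply Lemma 4 with $\alpha=\alpha_i$ to the vectors $w_j$ of the plug-ins of size at least $\kappa_{i-1}$. There are at most $M/\kappa_{i-1}$ such plug-ins. By (7), all but $\gamma F$ flows $f$ obtain a vector $\Delta^{(i)}$ for every such $i$. Call these flows *good*, and let $\Delta^{(0)}$ be the unit vector at $f$. For $0\le i\le q$, the shift $\Delta^{(i)}$ has

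$$\theta_j=0\ \text{ if }l_j\ge\kappa_{i-1},\qquad\theta_j\le\alpha_i\ \text{ for all }j. \tag{8}$$

The second bound holds because $|\Delta^{(i)}_g|\le\alpha_ia^\circ_g$ in every coordinate, including $f$.

*Step 6: Every transcript misses a range.* Given a transcript, let $k_i$ be the number of plug-ins read whose size lies in $[\kappa_i,\kappa_{i-1})$. Let $D_i=\sum_{s<i}(k_s-1)$. Since $D_0=0$ and $D_i\le q-i$, there is a last index $i$ that maximizes $D_i$, and it is at most $q$. Call it the *stage* of the transcript.

At stage $i$ we have $D_{i+s}<D_i$ for all $s\ge1$, which means $k_i+\dots+k_{i+s-1}\le s-1$. Consider the plug-ins read that are smaller than $\kappa_{i-1}$. The $s$th largest of them is therefore smaller than $\kappa_{i+s-1}$, and their sizes sum to at most $2\kappa_i$. By (8), every transcript of stage $i$ satisfies, for the shift $\Delta^{(i)}$,

$$\sum_{j\text{ read}}l_j\theta_j^2\le2\kappa_i\alpha_i^2=2\gamma^24^{-i}.$$

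For a good flow, partition $\mathcal E$ by stage and apply (6) to part $i$ with $\Delta^{(i)}$. This gives

$$\mathbb P_0^f(\mathcal E)-\mathbb P_1^f(\mathcal E)\le\sum_{i=0}^q\sqrt3\,\gamma2^{-i}+\pi\sum_{i=1}^q\sqrt{\alpha_i}\le(2\sqrt3+2\pi)\gamma .$$

The other flows contribute at most $\gamma$ to the average in (5). That average is thus below $11\gamma<0.32$, a contradiction.

Hence $\alpha_q>\gamma^2$, and so $A^{2^q-1}>\gamma^2t$. It follows that

$$\rho=\frac{\gamma^3A}{32}>\frac{\gamma^5}{32}\,t^{1/(2^q-1)}.\qquad\blacksquare$$

**Corollary 1:** For black-box sketches of HLL-maps, under the conditions of Theorem 2, the least number of readings that permits $O(\phi^{-1}\epsilon^{-2})$ registers is $\log_2\log_2(1/\epsilon)\pm O(1)$.

*Proof:* The constants in Theorems 1 and 2 do not depend on $q$, and $\epsilon^{-1/(2^q-1)}=O(1)$ exactly when $2^q=\Omega(\log(1/\epsilon))$. ∎

### C. Lower Bound for kJoin and Super kJoin

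Theorem 2 does not cover the sketches of [1], so we treat them directly. The sketch skJoin(HLL) has $k$ rows, each with $m$ segments of $z$ registers. Its logical maps have $l=yz$ registers. In row $i$, item $\langle f,e\rangle$ records the value $G(e)$ at offset $H(e)\bmod z$ of segment $H_{i,\lfloor H(e)/z\rfloor}(f)$. The case $y=1$ is kJoin(HLL).

**Proposition 1:** Suppose skJoin(HLL) is $(\epsilon,\phi)$-accurate under some query rule that depends only on the stored registers and the flow hashes $H_{i,j}$. Then it has

$$\Omega\Big(\frac{k}{y\ln(3ky)}\,\phi^{-1}\epsilon^{-3}\Big)$$

registers.

*Proof:* Take $t$ and $F$ from (4), and any integer $s\ge1$. In the first stream, $f$ has $ts$ elements, and $F$ other flows all carry one common set of $s$ further elements. The second stream also gives that set to $f$. Both streams have $c_f\ge\phi c_*$, and no answer is correct for both. The two register arrays must therefore differ with probability at least $1/3$.

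The arrays are identical if, for each pair $(i,j)$, some other flow $g$ has $H_{i,j}(g)=H_{i,j}(f)$. Hence $ky\exp(-F/m)\ge1/3$, and $m\ge F/\ln(3ky)$.

Now let $f$ be the only flow. Given the flow hashes, the array is a function of one HLL-map with $l$ registers. For large $\lambda$, an accurate query distinguishes a Poisson($\lambda$) spread from a Poisson($(1+4\epsilon)\lambda$) spread with advantage $0.3$. Lemma 3 and Pinsker's inequality give $l=\Omega(\epsilon^{-2})$. The number of registers is $kml/y$. ∎

This example relies on positions and values being hashed from $e$ alone, as they are in [1]. It does not apply to variants that hash the pair.

## V. Compact Telescoping Sketches

### A. Motivation

The plug-ins of sibling groups record almost the same items. If they share a hash function, then at each position all but at most one of their registers agree. Storing the common value once saves both memory and recording time. This use of positions is excluded by the black-box model.

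### B. New Design with Shared Positions

Use HLL-maps, with one hash function for each level. Consider a parent group and one register position. For each child, take the largest value that its flows have sent to this position, or 0 if there is none. We store a triple $(x_1,x_2,o)$. Here $x_1\ge x_2$ are the two largest of these per-child values, counted with multiplicity. The *owner* $o$ is the child that attains $x_1$ if $x_1>x_2$, and is empty otherwise. In the plug-in of a child $a$, this register equals $x_2$ if $a=o$, and $x_1$ otherwise.

• *Recording.* When an item of child $a$ brings value $G$, apply the first rule that fits.

1. If $a=o$, set $x_1\leftarrow\max\{x_1,G\}$.
2. If $G>x_1$, replace the triple by $(G,x_1,a)$.
3. Otherwise, set $x_2\leftarrow\max\{x_2,G\}$, and clear $o$ if now $x_2=x_1$.

• *Query.* Each parent caches the sums $U$ and $V$ of Lemma 2, computed from the values $x_1$. Each child $a$ caches the two corrections

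$$\sum_{\text{positions with }o=a}\big(\mathbf 1[x_2>0]-\mathbf 1[x_1>0]\big),\qquad\sum_{\text{positions with }o=a}\big(2^{-x_2}-2^{-x_1}\big).$$

Adding them to the parent's sums gives exactly the sums $U$ and $V$ of the child's plug-in. When a triple changes, only the parent, the old owner and the new owner need their caches updated. Level 1 keeps ordinary HLL-maps with cached sums.

### C. Error and Memory Bounds

**Theorem 3:** Let $N\ge1/(\epsilon\phi)$, and let a word have $\Theta(\log N)$ bits. There is a sketch of

$$O\big(\phi^{-1}(\epsilon^{-2}\log\log N+\epsilon^{-1}\log N)\big)$$

bits that accesses $O(1)$ words, in the worst case, per item and per query. For every stream with $c_*\le N$ and every flow $f$, its error is at most $\epsilon\max\{c_f,\phi c_*\}$ with probability at least $2/3$. Sketches with the same hash functions can be merged into exactly the sketch of the combined stream.

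The cost here counts memory accesses. It does not charge for evaluating the hash functions or the inverse functions of Lemma 2.

*Proof:* Let $b=\lceil\log_2(1/\epsilon)\rceil$. Use three levels, with

$$r_1=64,\qquad r_2=64b,\qquad r_3=64b\,\lceil1/(\epsilon b)\rceil .$$

These satisfy (1). Cap the hash values $G$ at $\lceil\log_2N\rceil+10$, so that a register takes $O(\log\log N)$ bits and a cached sum takes $O(1)$ words. The cap affects some item with probability at most $3/1024$. Lemmas 1 and 2 then give success probability above $2/3$. Each operation accesses $O(1)$ words at each of the three levels.

The memory has four parts.

- Level 1 has $m_1l_1=O(\phi^{-1}\epsilon^{-2})$ registers.
- Level 2 has $m_1l_2=O(\phi^{-1}\epsilon^{-2})$ triples. An owner takes $O(\log b)=O(\log\log N)$ bits.
- Level 3 has $m_2l_3=O(\phi^{-1}\epsilon^{-2}/b)$ triples. An owner takes $O(b)$ bits.
- The caches take $O(m_3)=O(\phi^{-1}\epsilon^{-1})$ words.

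These add up to the stated bound. Merging is verified in the next section. ∎

## VI. Multi-stream Measurement

Suppose several devices use the same hash functions, and their streams overlap arbitrarily. In a telescoping sketch, whether a plug-in receives an item depends only on the item's flow. Merging corresponding plug-ins therefore yields the sketch of the combined stream, whenever the plug-in type is mergeable.

In the compact design, a triple is equivalent to the vector of the siblings' registers at its position. Indeed, $x_1$ is the maximum of that vector, $x_2$ is its minimum, and $o$ locates the minimum when the two differ. The register-wise maximum of HLL-maps is thus an operation on corresponding triples, and it produces the triples of the combined stream. The caches are functions of the registers and triples, and are rebuilt in one pass. The error bounds then hold with $c_f$ and $c_*$ measured over the union, however many streams are merged.

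## VII. Conclusion

For sketches built from black-box plug-ins, the memory needed on large streams with $q$ readings per query is $\Theta(\phi^{-1}\epsilon^{-2-1/(2^q-1)})$ registers. Position information is not needed to improve on the min operation, since two scalar readings already reduce the exponent from 3 to 7/3. No constant number of black-box readings reaches the exponent 2, whereas shared positions reach it, up to logarithmic factors, with a constant number of word accesses. We have not determined the best dependence on a small failure probability, or how the constants behave on real traffic.
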